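# Clustered TSP and Subgroup Planning Are Hard to Approximate within 23/22 Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clustered TSP (CTSP) asks for a shortest tour in a metric whose vertices are partitioned into groups, each of which must be visited without interruption. The subgroup planning problem (SGPP) generalizes it by dropping some triangle inequalities. Both problems have a polynomial-time 2.167-approximation and an FPT 2.072-approximation parameterized by the group size (AAAI 2025). To our knowledge, the best previous lower bound is 111/110, inherited from metric TSP. We prove three lower bounds that use the groups themselves. First, unless NP ⊆ BPP, neither problem has a polynomial-time 23/22-approximation, even with groups of 16 vertices. This also excludes FPT algorithms parameterized by the group size. For groups of 6 and 4 vertices, the bounds are 25/24 and 30/29. Second, under the same assumption, these bounds persist if the algorithm may lose any constant factor on the edges between groups. Third, under the randomized Exponential Time Hypothesis, the ratio 23/22 cannot be reached in time $2^{m^{1-\varepsilon}}\cdot poly(n)$ for any fixed $\varepsilon>0$, where $m$ is the number of groups.

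## Introduction

In many routing tasks, the locations come in groups, and a vehicle that has started a group must finish it before moving on. The Clustered TSP (CTSP) models this requirement under metric weights (Chisman 1975). The subgroup planning problem (SGPP) additionally allows movement inside a group to be more expensive than ordinary travel (Sumita et al. 2017).

A solution involves three decisions: the order of the groups, the route inside each group, and the vertices where each group is entered and left. The first two resemble the traveling salesman problem (TSP) and Path TSP (PTSP). The third has no counterpart in either problem.

Zhao et al. (2025) improved the approximation ratios for CTSP and SGPP in three settings: polynomial time, FPT time in the maximum group size $t$, and FPT time in the number of groups $m$. In this paper, we study limits on further improvement. Assuming NP ⊄ BPP, we show that the third decision alone forces a relative error of $1/22$. This is five times the error of $1/110$ inherited from TSP.

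### Related Works

We begin with upper bounds. The ratio for CTSP was reduced from 2.75 (Guttmann-Beck et al. 2000) to $13/6$ (Bao and Liu 2012). For SGPP, Sumita et al. (2017) obtained the ratio 3. Zhao et al. (2025) gave three algorithms for SGPP: a polynomial-time 2.167-approximation, a 2.072-approximation in time $\mathcal O^*(2^t)$, and a $\beta$-approximation in time $\mathcal O^*(2^m)$, where $\beta$ is the best ratio for PTSP.

The explicit lower bounds we know of come from TSP, which is the case $t=1$. Its NP-hardness bound rose from $220/219$ (Papadimitriou and Vempala 2006) through $185/184$ (Lampis 2014), $123/122$ (Karpinski, Lampis, and Schmied 2015), and $117/116$ (Chlebík and Chlebíková 2022) to $111/110$ (Nagda, Raghavan, and Thakurta 2025). The case $t=2$ is a rural postman problem, which reduces to TSP with arbitrarily small loss (Li et al. 2026). A bound specific to CTSP therefore needs larger groups.

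The recent TSP reductions start from the linear equations of Håstad (2001) and keep the copies of a variable consistent with amplifiers (Berman and Karpinski 1999). We borrow two devices from this line of work: forcing a tour along an edge by subdividing it, and balancing the signs of literals by rewriting equations.

Our analysis uses three other known ideas. Random degree reduction followed by a union bound was used by Trevisan (2001); see also Lee and Manurangsi (2024). Counting low-weight solutions of randomly wired parity checks goes back to Gallager (1963). The expansion in Lemma 9 is the high-temperature expansion of the Ising model (van der Waerden 1941).

### Our Contributions

Our instances are metric, so each result holds for both CTSP and SGPP.

- Unless NP ⊆ BPP, there is no polynomial-time $23/22$-approximation for $t=16$, no $25/24$-approximation for $t=6$, and no $30/29$-approximation for $t=4$. In particular, there is no FPT $23/22$-approximation parameterized by $t$ (Theorem 12).
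- Under the same assumption, these factors cannot be achieved on the weight inside groups, even with an arbitrary constant factor on the weight between groups (Theorem 13). In contrast, the factors 1 and 3 are achievable for constant $t$ once the optimal entry and exit vertices are given.
- Under the randomized Exponential Time Hypothesis (ETH), no $23/22$-approximation runs in time $2^{m^{1-\varepsilon}}\cdot poly(n)$ for a fixed $\varepsilon>0$, even for $t=16$ (Theorem 15).

| | Assumption | Poly. time | FPT w.r.t. $t$ |
|---|---|---|---|
| Upper bounds (Zhao et al. 2025) | none | 2.167 | 2.072 |
| Previous lower bound, from TSP | P ≠ NP | $111/110-\varepsilon$ | $111/110-\varepsilon$ |
| Our lower bound | NP ⊄ BPP | **23/22** | **23/22** |

Table 1: Upper and lower bounds for CTSP and SGPP

Our reduction is randomized, so it does not improve the bound known under P ≠ NP alone.

The construction rests on a group with exactly two shortest traversals, whose end vertices are disjoint. Such a group stores one bit and exposes it at four places. Placing vertices of different groups at one location imposes a parity constraint on their bits at no cost. Two coinciding vertices copy a bit, and three test a linear equation. We arrange the copying constraints along a graph of large girth, so sparsely that they can be counted as if they were independent. We then wire the equations at random and count all inexpensive ways to cheat.

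## Notations

An instance is a complete graph $G=(V,E,w)$ on $n$ vertices with symmetric non-negative weights, together with a partition of $V$ into groups $S_1,\dots,S_m$ of size at most $t$. A *tour* is a Hamiltonian cycle on which every group is consecutive. We write $w(B)=w_{in}(B)+w_{out}(B)$ for the weight of a tour $B$, split into edges inside groups and edges between groups. An optimal tour is denoted by $B^*$.

As in (Zhao et al. 2025), distinct vertices may be at distance zero. This is only a convenience: adding a small constant to all weights preserves our gaps up to an arbitrarily small error.

### Problem Definitions

**Definition 1** (CTSP and SGPP). *Both problems ask for a tour of minimum weight. In CTSP, $w(a,c)\le w(a,b)+w(b,c)$ holds for all vertices. In SGPP, it may fail when $a$ and $c$ share a group that does not contain $b$.*

**Definition 2** (Gap-3LIN$_\varepsilon$). *The input is a list of $q$ linear equations modulo 2, each on three distinct variables. In a yes-instance, some assignment satisfies at least $(1-\varepsilon)q$ equations. In a no-instance, every assignment satisfies at most $(1/2+\varepsilon)q$ equations.*

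**Lemma 3** (Håstad 2001; Moshkovitz and Raz 2010). *For every fixed $\varepsilon\in(0,1/4)$, there is a polynomial-time reduction from 3SAT to Gap-3LIN$_\varepsilon$. It can be chosen to map formulas of size $s$ to instances with $q\le s^{1+o(1)}$.*

### Parameters

The construction uses positive integers $h,k,\sigma,\ell$ with $\sigma\le\ell$. The analysis also uses a real number $z\in(0,1)$. Define

$$t=2h+2,\qquad C=2\sigma+\ell,\qquad z_1=z^{\sigma},\qquad z_2=z^{\ell},\qquad z_3=z^{\sigma+\ell-2\sigma/h},$$

$$Z=1+z_1+z_2+z_3,\qquad p=\frac{z_1+z_2}{Z},\qquad \kappa=\Big(\frac4Z-1\Big)(1-2p)^k,\qquad \xi=\frac23p^3+2p^4,$$

$$R=\frac{(1+4k/3)\ln 2-2k\xi}{2k+1}-\ln Z,\qquad r=\frac{R}{C\ln(1/z)}. \tag{1}$$

**Definition 4.** *The parameters are admissible if $Z\le 4/3$ and $\kappa<1$.*

Admissibility implies $p\le 1-1/Z\le 1/4$. We fix admissible parameters and prove a gap arbitrarily close to $1+r$.

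There are four further constants, chosen in the proof of Theorem 11: a small $\varepsilon>0$ and large integers $L\ge\ell$, $g\ge 2+\ell/\sigma$, and $K$. We put $\Lambda=2L+\sigma$ and $\eta=z^L$.

## The Reduction

In this section, we build the instance in three steps. A cell describes one group. A module is a network of cells that stores one bit. A random wiring connects the modules according to the equations.

### The Cell

A *cell* is a cycle with four *corners* $a,b,c,d$ in this cyclic order. The pairs $ab$ and $cd$ are edges of length $\ell$. Each of the two *sides* $bc$ and $da$ is a path of $h$ edges of length $\sigma/h$. Thus a cell has $t$ vertices.

```
a ─────── ℓ ─────── b
•                   •
•  σ             σ  •
•                   •
d ─────── ℓ ─────── c
```

Figure 1: A cell. Deleting $ab$ or $cd$ leaves a Hamiltonian path of length $C$.

A *pattern* is a set $T$ of corners of even size. The *bit* of a corner is 1 if it belongs to $T$, and 0 otherwise. Each pattern has the following *penalty*, which is invariant under taking complements.

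| $T$ | $\{a,b\},\{c,d\}$ | $\{a,c\},\{b,d\}$ | $\emptyset,\{a,b,c,d\}$ | $\{a,d\},\{b,c\}$ |
|---|---|---|---|---|
| $\pi(T)$ | $0$ | $\sigma$ | $\ell$ | $\sigma+\ell-2\sigma/h$ |
| $z^{\pi(T)}$ | $1$ | $z_1$ | $z_2$ | $z_3$ |

**Lemma 5.** *Let $F$ be a multiset of edges of a cell that connects all its vertices. If the odd-degree vertices of $F$ form a pattern $T$, then $F$ has length at least $C+\pi(T)$.*

*Proof.* Let $J$ be the set of edges with odd multiplicity in $F$. Its odd-degree vertices also form $T$. On a cycle, exactly two edge sets have this property, and they are complementary.

Since $F$ omits at most one edge, all edges outside $J$, with at most one exception, occur at least twice. Let $\mu$ be the largest length of an edge outside $J$, or 0 if there is none. The length of $F$ is then at least $4\sigma+4\ell-\mathrm{length}(J)-2\mu$. Up to symmetry, this bound takes the following values.

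| $T$ | One choice of $J$ | Bound for it | Bound for its complement |
|---|---|---|---|
| $\{a,b\}$ | edge $ab$ | $4\sigma+\ell$ | $2\sigma+\ell$ |
| $\{a,c\}$ | edge $ab$ and side $bc$ | $3\sigma+\ell$ | $3\sigma+\ell$ |
| $\emptyset$ | no edges | $4\sigma+2\ell$ | $2\sigma+2\ell$ |
| $\{a,b,c,d\}$ | both sides | $2\sigma+2\ell$ | $4\sigma+2\ell-2\sigma/h$ |
| $\{a,d\}$ | side $da$ | $3\sigma+2\ell$ | $3\sigma+2\ell-2\sigma/h$ |

In each row, the smaller bound equals $C+\pi(T)$. □

### The Module

Fix a 4-regular bipartite graph $H$ of girth at least $g$, and let $\nu\ge g$ be its number of vertices. Such a graph exists: there are 4-regular graphs of arbitrarily large girth (Erdős and Sachs 1963), and passing to the bipartite double cover does not decrease the girth. By König's theorem, we can properly color the edges of $H$ with the colors $a,b,c,d$.

A *module* has one *hub cell* for each vertex of $H$ and a sequence of $k$ *chain cells* for each edge. Consider an edge $uv$ of color $s$, with $u$ in the first part of $H$. We identify

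- corner $s$ of hub $u$ with corner $a$ of the first chain cell;
- corner $c$ of each chain cell with corner $a$ of the next one;
- corner $c$ of the last chain cell with corner $s$ of hub $v$.

Each identified pair is a *link*. The corners $b$ and $d$ of the chain cells remain free and are called *ports*. A module has $(2k+1)\nu$ cells, $2(k+1)\nu$ links, and $4k\nu$ ports.

A *state* assigns a pattern to every cell. A link is *odd* if its two bits have an odd sum.

There is a state with no odd link that uses only the patterns $\{a,b\}$ and $\{c,d\}$. To obtain it, give $\{a,b\}$ to the hubs in the first part and continue along each chain, making every link even. In both patterns, $a$ and $c$ have opposite bits. The hubs in the second part therefore receive $\{a,b\}$ if $k$ is even, and $\{c,d\}$ if $k$ is odd.

We call this the *true state*. Complementing every pattern gives the *false state*. A port is *positive* if its bit is 1 in the true state, and *negative* otherwise. Every chain cell has one port of each kind.

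### The Random Wiring

The complete reduction is given in Algorithm 1. We write $\deg(x)$ for the number of equations containing the variable $x$.

---

**Algorithm 1: The reduction**

**Input:** An instance of Gap-3LIN$_\varepsilon$ with $q$ equations.
**Output:** An instance $G$ of CTSP.

1. Write each equation as $\lambda_1\oplus\lambda_2\oplus\lambda_3=0$, where the $\lambda_i$ are literals. List the four equivalent forms obtained by negating zero or two literals.
2. For each form, create $Kk\nu$ *stations*. Each station has three *slots*, labeled by the literals of the form.
3. For each variable $x$, create $K\deg(x)$ modules. Label their positive ports by $x$ and their negative ports by $\bar x$.
4. Independently for each literal, choose a uniformly random bijection between its ports and its slots. Identify the three ports assigned to each station. Call the resulting multigraph $\Gamma$.
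5. For each cell, create a group consisting of private copies of its $t$ vertices.
6. Let $w(u,v)$ be the minimum of $\Lambda$ and the distance in $\Gamma$ between the originals of $u$ and $v$.

---

Each literal of $x$ has $2Kk\nu\deg(x)$ ports and equally many slots, so Step 4 is well defined. Truncating a metric preserves the triangle inequality, so $G$ is an instance of CTSP. The numbers of modules, stations, and groups are

$$N=3Kq,\qquad M=\tfrac43k\nu N,\qquad m=(2k+1)\nu N. \tag{2}$$

Links and stations are called *junctions*. The three ports of a station belong to different variables, so the four corners of a cell lie in different junctions.

Let $I$ be the bipartite incidence graph of cells and junctions. A cell is *bad* if it lies on a cycle of $I$ with fewer than $g$ cells. Let $m_{bad}$ be the number of bad cells.

**Lemma 6.** *(i) If a cell is not bad, the weights in its group equal the distances along the cell.*

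*(ii) There is a constant $D$, depending only on $k,\nu,g$, such that $\mathbb E[m_{bad}]\le mD^2/(K-D)$ whenever $K>D$.*

*Proof.* (i) Distances along a cell $Q$ are at most $\sigma+\ell\le\Lambda$. Suppose that $\Gamma$ has a shorter path between two vertices of $Q$. This path contains a subpath of length less than $\sigma+\ell$ that joins two different corners of $Q$ and uses no edge of $Q$. Crossing another cell from corner to corner takes length at least $\sigma$. Hence $Q$ lies on a cycle of $I$ with fewer than $2+\ell/\sigma\le g$ cells, and it is bad.

(ii) A cycle of $I$ that avoids all stations follows a cycle of $H$, so it has at least $g$ cells. Consider the bipartite multigraph on modules and stations that has one edge for each port. If a cell is bad, its module lies on a non-empty closed trail with fewer than $2g$ edges in this multigraph.

Explore the multigraph to depth $2g$ from a fixed module, revealing one port–slot pair at a time. Its degrees are at most $4k\nu$. The vertices reached therefore have at most $D$ ports and slots in total, for some $D=D(k,\nu,g)$.

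In each of the at most $D$ steps, the revealed partner is uniform among at least $K-D$ candidates. At most $D$ of them belong to vertices already reached. Thus a cycle is found with probability at most $D^2/(K-D)$. □

## Analysis of the Reduction

In this section, we show that yes-instances have tours of weight close to $Cm$, whereas no-instances are unlikely to have tours much lighter than $(1+r)Cm$.

A state of $\Gamma$ consists of a state of each module. As for links, a station is *odd* if its bits have an odd sum. The *penalty* of a state $X$ is

$$\mathrm{pen}(X)=\sum_{\text{cells }Q}\pi(X_Q)+L\cdot(\text{number of odd junctions}).$$

We use the same definition for a single module, whose only junctions are its links.

### Yes-Instances

**Lemma 7.** *For a yes-instance and any wiring, put $W=\Lambda(\varepsilon m+m/g+m_{bad})$. Every optimal tour satisfies $w(B^*)\le Cm+W$ and $w_{out}(B^*)\le W+Cm_{bad}$.*

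*Proof.* Take an assignment that violates at most $\varepsilon q$ equations. Put the modules of each variable in the true or false state according to its value. No link is odd, and the bit of every port is the value of its literal. Hence at most $\varepsilon M\le\varepsilon m$ stations are odd.

In each cell, take the Hamiltonian path of length $C$ whose ends form the pattern of the cell. Regard this path as one edge between two junctions. These $m$ edges form a multigraph with at most $\varepsilon m$ odd-degree vertices. It decomposes into cycles and at most $\varepsilon m$ paths.

At most $m/g$ of the cycles have $g$ or more edges, and the other cycles consist of bad cells. There are thus at most $W/\Lambda$ pieces. Within a piece, moving from one group to the next has weight zero. Visiting the pieces one after another adds at most $\Lambda$ per piece, which proves the first bound.

A walk along a cell that visits all its vertices omits at most one edge, so its length is at least $C$. By Lemma 6(i), $w_{in}(B^*)\ge C(m-m_{bad})$. The second bound follows. □

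### No-Instances

We first convert an arbitrary tour into a state.

**Lemma 8.** *For any wiring and any tour $B$, there is a state $X$ with*
$$w(B)\ge Cm+\mathrm{pen}(X)-t(\sigma+\ell)m_{bad}.$$

*Proof.* We turn $B$ into a multiset $F$ of edges of $\Gamma$.

- An edge inside a group is replaced by a shortest path along its own cell. By Lemma 6(i), these replacements add at most $t(\sigma+\ell)m_{bad}$ to the total length.
- An edge between groups of weight less than $\Lambda$ is replaced by a shortest path in $\Gamma$.
- An edge between groups of weight $\Lambda$ is deleted. Each of its ends is joined along its cell to a nearest corner, and the junction of that corner is marked. The two new paths have total length at most $\sigma$, so this saves at least $2L$.

Only marked junctions can have odd degree in $F$. Therefore

$$w(B)+t(\sigma+\ell)m_{bad}\ \ge\ \mathrm{length}(F)+L\cdot(\text{number of odd-degree vertices of }F).$$

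Let $F_Q$ consist of the edges of $F$ in the cell $Q$. It connects all vertices of $Q$, because the group of $Q$ is consecutive on $B$. A vertex that is not a corner belongs to only one cell, so it has even degree in $F_Q$. Thus the odd-degree vertices of $F_Q$ form a pattern $X_Q$.

The odd junctions of the resulting state $X$ are exactly the odd-degree vertices of $F$. Applying Lemma 5 to each $F_Q$ completes the proof. □

It remains to exclude states of small penalty. We do this by bounding the expectation of $\sum_X z^{\mathrm{pen}(X)}$ over the random wiring.

Call a chain cell *unbalanced* if its two ports have equal bits. For a state $X$ of one module, let $u(X)$ be the fraction of its $2k\nu$ chain cells that are unbalanced. Such cells can help to satisfy the stations: for example, no station is odd if all port bits are 0. The exponential factor in the next lemma will pay for this advantage.

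**Lemma 9.** *Summing over the states of one module, we have*
$$\sum_X z^{\mathrm{pen}(X)}\exp\!\Big(\tfrac43k\nu\,u(X)^3\Big)\ \le\ (2k\nu+1)\,e^{2k\nu\xi}A,$$
*where*
$$A=2^{-\nu}Z^{(2k+1)\nu}(1+\eta)^{2(k+1)\nu}\exp\!\Big(\frac{4\nu\kappa^g}{1-\kappa}\Big).$$

*Proof.* We first prove that, for every $\theta\in[0,2]$,

$$\sum_X z^{\mathrm{pen}(X)}e^{2k\nu\theta u(X)}\le A\,(1-p+pe^\theta)^{2k\nu}. \tag{3}$$

*Step 1: A product distribution.* Choose the patterns of the cells independently. A pattern $T$ has probability proportional to $z^{\pi(T)}$, with an extra factor $e^\theta$ if it makes a chain cell unbalanced. The normalizing sum is $2Z$ for a hub and $2Z(1-p+pe^\theta)$ for a chain cell.

For a link $j$, let $\chi_j=-1$ if it is odd, and $\chi_j=1$ otherwise. Its contribution to $z^{\mathrm{pen}(X)}$ is the factor $\frac{1+\eta}2+\frac{1-\eta}2\chi_j$. Expanding the product of these factors bounds the left side of (3) by

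$$(2Z)^{(2k+1)\nu}(1-p+pe^\theta)^{2k\nu}\Big(\frac{1+\eta}{2}\Big)^{2(k+1)\nu}\Phi,\qquad \Phi=\sum_{Y}\Big|\,\mathbb E\prod_{j\in Y}\chi_j\Big|,$$

where $Y$ ranges over all sets of links. The powers of 2 combine to $2^{-\nu}$. It therefore suffices to prove $\Phi\le\exp(4\nu\kappa^g/(1-\kappa))$.

*Step 2: The terms of $\Phi$.* The term of $Y$ is a product over cells. The factor of a cell is $|\mathbb E(-1)^{|S\cap T|}|$, where $S$ is the set of its corners that lie in links of $Y$. Since $T$ and its complement are equally likely, this factor is zero when $|S|$ is odd.

A non-zero term must therefore use all or none of the links along each edge of $H$. Moreover, the edges it uses form a subgraph of $H$ in which all degrees are even.

For a hub, the factor is 1 if $|S|\in\{0,4\}$. If $|S|=2$, the table of penalties gives

$$\begin{aligned}
\rho_1&=(1+z_2-z_1-z_3)/Z &&\text{for } S=\{a,b\},\{c,d\},\\
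\rho_2&=(1+z_1-z_2-z_3)/Z &&\text{for } S=\{a,d\},\{b,c\},\\
\rho_3&=(1+z_3-z_1-z_2)/Z &&\text{for } S=\{a,c\},\{b,d\}.
\end{aligned}$$

These numbers are positive because $Z\le4/3$. Their sum is $4/Z-1\ge2$, and hence $\rho_1^2+\rho_2^2+\rho_3^2\ge1$.

A chain cell on a used edge has $S=\{a,c\}$. Patterns have even size, so $a$ and $c$ have equal bits exactly when the cell is unbalanced. This has probability $p_\theta=pe^\theta/(1-p+pe^\theta)$. Since $1\le e^\theta\le9\le((1-p)/p)^2$, we have $p\le p_\theta\le1-p$. The factor of the cell is thus $|1-2p_\theta|\le1-2p$, and each used edge contributes at most $(1-2p)^k$.

*Step 3: Closed trails.* Define the weight of a closed trail in $H$ as follows. Each edge contributes a factor $(1-2p)^k$. Each passage through a vertex contributes the factor $\rho_i$ that belongs to the colors of the two edges involved.

At each vertex of degree 4 in a used subgraph, replace the factor 1 by the larger quantity $\rho_1^2+\rho_2^2+\rho_3^2$. Its three terms correspond to the three ways of pairing the four edges. A choice of pairings splits the subgraph into edge-disjoint closed trails, and this set of trails determines both the subgraph and the pairings. Consequently,

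$$\Phi\le\prod_{P}\big(1+\mathrm{weight}(P)\big)\le\exp\Big(\sum_P\mathrm{weight}(P)\Big),$$

where $P$ ranges over the closed trails of $H$.

There are $4\nu$ choices for a directed starting edge. At each step, the three possible continuations have total weight $(\rho_1+\rho_2+\rho_3)(1-2p)^k=\kappa$. The closed trails with $i$ edges therefore have total weight at most $4\nu\kappa^i$. Every closed trail has at least $g$ edges, so summing over $i\ge g$ proves (3).

*Step 4: The cubic term.* Fix one of the $2k\nu+1$ possible values $u$ of $u(X)$. Put $y=\max\{u-p,0\}$ and $\theta=2y$. Hoeffding's lemma gives $1-p+pe^\theta\le\exp(p\theta+\theta^2/8)$. By (3),

$$\sum_{X:\,u(X)=u}z^{\mathrm{pen}(X)}\le A\exp\!\big(2k\nu(p\theta+\theta^2/8-\theta u)\big)=A\exp\!\big(-2k\nu\cdot\tfrac32y^2\big).$$

Using $u\le p+y$ and $3p+y\le1+2p\le3/2$, we obtain

$$\tfrac23u^3-\tfrac32y^2\ \le\ \tfrac23p^3+2p^2y+\tfrac23(3p+y)y^2-\tfrac32y^2\ \le\ \tfrac23p^3+2p^2y-\tfrac12y^2\ \le\ \xi.$$

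Each value of $u$ thus contributes at most $e^{2k\nu\xi}A$ to the sum in the lemma. □

The next lemma is the only place where we use that the input is a no-instance.

**Lemma 10.** *For a no-instance, fix states $X_1,\dots,X_N$ of the modules. Let $O$ be the number of odd stations under the random wiring. Then*
$$\mathbb E[\eta^{O}]\le(2Kk\nu+1)^{6q}\Big(\frac{1+\eta}2\Big)^{M}e^{2\varepsilon M}\prod_{j=1}^N\exp\!\Big(\tfrac43k\nu\,u(X_j)^3\Big).$$

*Proof.* For a literal $\lambda$, let $n_\lambda$ be its number of ports, and let $f_\lambda$ be the fraction of them with bit 1. The wiring places these ones on a uniformly random set of $f_\lambda n_\lambda$ slots of $\lambda$.

Equivalently, each slot independently receives a 1 with probability $f_\lambda$, conditioned on the total being $f_\lambda n_\lambda$. This total is a mode of the binomial distribution, so it has probability at least $1/(n_\lambda+1)$. We may therefore pass to independent bits at the cost of a factor

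$$\prod_\lambda(n_\lambda+1)\le\prod_x(2Kk\nu+1)^{2\deg(x)}=(2Kk\nu+1)^{6q}.$$

Put $\varphi_\lambda=1-2f_\lambda$. With independent bits, a station with literals $\lambda_1,\lambda_2,\lambda_3$ contributes the factor

$$\frac{1+\eta}2+\frac{1-\eta}2\,\varphi_{\lambda_1}\varphi_{\lambda_2}\varphi_{\lambda_3}\ \le\ \frac{1+\eta}2\exp\Big(\frac{1-\eta}{1+\eta}\,\varphi_{\lambda_1}\varphi_{\lambda_2}\varphi_{\lambda_3}\Big).$$

By (2), it suffices to show that the average of $\varphi_{\lambda_1}\varphi_{\lambda_2}\varphi_{\lambda_3}$ over all stations is at most $2\varepsilon+\frac1N\sum_ju(X_j)^3$.

Write $\alpha_\lambda=(\varphi_\lambda+\varphi_{\bar\lambda})/2$ and $\psi_\lambda=(\varphi_\lambda-\varphi_{\bar\lambda})/2$. When we average over the four forms of an equation, the mixed terms cancel. What remains is

$$\psi_{\lambda_1}\psi_{\lambda_2}\psi_{\lambda_3}+\alpha_{\lambda_1}\alpha_{\lambda_2}\alpha_{\lambda_3}.$$

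For the first term, assign the variables independently so that $\mathbb E(-1)^x=\psi_x$. An equation then holds with probability $(1+\psi_{\lambda_1}\psi_{\lambda_2}\psi_{\lambda_3})/2$. Since the input is a no-instance, the first term has average at most $2\varepsilon$.

For the second term, recall that each chain cell has one positive and one negative port. Thus $\alpha_x$ is an average over the chain cells of $x$, in which an unbalanced cell contributes $\pm1$ and every other cell contributes 0. So $|\alpha_x|$ is at most the average of $u(X_j)$ over the $K\deg(x)$ modules of $x$. By the AM–GM inequality and convexity, the second term has average at most

$$\frac1{3q}\sum_x\deg(x)\,|\alpha_x|^3\le\frac1N\sum_{j=1}^Nu(X_j)^3.\qquad\square$$

Combining the lemmas gives the gap from which all our bounds follow.

**Theorem 11.** *Fix admissible parameters and $\zeta>0$. For suitable constants $L,g,\varepsilon,K$, Algorithm 1 runs in polynomial time and outputs a CTSP instance with $m=\mathcal O(q)$ groups of size $t$. With probability at least $2/3$, the following holds.*

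1. *For a yes-instance, every optimal tour has $w(B^*)\le(1+\zeta)Cm$ and $w_{out}(B^*)\le\zeta Cm$.*
2. *For a no-instance, every tour has weight at least $(1+r-\zeta)Cm$.*

*Proof.* Consider first a no-instance. The set of states does not depend on the wiring. Apply Lemma 10 to each state. The resulting sum factors over the modules, and Lemma 9 bounds each factor. There are at most $2m$ junctions, so (1) and (2) give

$$\mathbb E\sum_Xz^{\mathrm{pen}(X)}\le e^{(\Delta-R)m}, \tag{4}$$

where

$$\Delta=2\eta+\frac{4\kappa^g}{1-\kappa}+\frac{\ln(2k\nu+1)}{\nu}+2\varepsilon+\frac{2\ln(2Kk\nu+1)}{K}.$$

Put $\zeta'=\frac14\zeta C\ln(1/z)$. We choose the constants in the following order.

- Choose $L$ so that $2\eta\le\zeta'/3$. This fixes $\Lambda$.
- Choose $g$ large and $\varepsilon$ small, so that the three middle terms of $\Delta$ sum to at most $\zeta'/3$ and $\Lambda(\varepsilon+1/g)\le\zeta C/2$. This is possible because $\kappa<1$ and $\nu\ge g$. It fixes $H$ and $D$.
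- Choose $K$ so that the last term of $\Delta$ is at most $\zeta'/3$ and $e^{-\zeta'K}\le1/6$. By Lemma 6(ii) and Markov's inequality, we can also ensure that, with probability at least $5/6$,

$$\big(\Lambda+C+t(\sigma+\ell)\big)\,m_{bad}\le\zeta Cm/2. \tag{5}$$

For a yes-instance, (5) and Lemma 7 give the first claim.

For a no-instance, apply Markov's inequality to (4). A state with penalty at most $(r-\zeta/2)Cm$ exists with probability at most

$$z^{-(r-\zeta/2)Cm}\,e^{(\Delta-R)m}=e^{(\Delta-2\zeta')m}\le e^{-\zeta'm}\le1/6,$$

where we used $m\ge K$. If no such state exists and (5) holds, Lemma 8 gives the second claim. □

## Lower Bounds for CTSP and SGPP

In this section, we choose the parameters and derive the lower bounds. They also apply to randomized algorithms that achieve their guarantee with constant probability.

### Polynomial Time and the Group Size

Table 2 lists three choices. Each has $Z\le4/3$ and $\kappa<1$, so each is admissible.

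| $t$ | $(h,k,\sigma,\ell)$ | $z$ | $Z$ | $p$ | $\kappa$ | $\xi$ | $R$ | $C\ln(1/z)$ | $r$ |
|---|---|---|---|---|---|---|---|---|---|
| 4 | (1, 4, 3, 8) | 0.5 | 1.16016 | 0.11111 | 0.8958 | 0.00122 | 0.33813 | 9.70406 | 0.03484 |
| 6 | (2, 3, 4, 7) | 0.6 | 1.18559 | 0.13292 | 0.9393 | 0.00219 | 0.32299 | 7.66238 | 0.04215 |
| 16 | (7, 2, 7, 10) | 0.758 | 1.22206 | 0.16889 | 0.9969 | 0.00484 | 0.30390 | 6.64973 | 0.04570 |

Table 2: Three parameter choices. The values of $z$ are exact, and the later columns are rounded.

**Theorem 12.** *Unless NP ⊆ BPP, neither CTSP nor SGPP with groups of size $t$ has a polynomial-time $\rho$-approximation algorithm, for*
$$(t,\rho)\in\{(4,\ 30/29),\ (6,\ 25/24),\ (16,\ 23/22)\}.$$
*Under the same assumption, neither problem has an FPT $23/22$-approximation algorithm parameterized by $t$.*

*Proof.* We have $1/29<0.0345$, $1/24<0.0417$, and $1/22<0.0455$. Thus $\rho<1+r$ in each row of Table 2. Choose $\zeta>0$ with $\rho(1+\zeta)<1+r-\zeta$.

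By Theorem 11, a $\rho$-approximation algorithm distinguishes yes-instances from no-instances with bounded error. Lemma 3 then gives NP ⊆ BPP. Finally, an FPT algorithm parameterized by $t$ runs in polynomial time when $t=16$. □

### The Role of Entry and Exit Vertices

Our yes-instances have almost no weight between groups, which gives a stronger conclusion.

**Theorem 13.** *Let $(t,\rho)$ be as in Theorem 12, and let $\rho'\ge1$ be any constant. Unless NP ⊆ BPP, no polynomial-time algorithm for CTSP with groups of size $t$ guarantees a tour of weight at most $\rho\cdot w_{in}(B^*)+\rho'\cdot w_{out}(B^*)$.*

*Proof.* In the first case of Theorem 11, such an algorithm returns a tour of weight at most $(\rho(1+\zeta)+\rho'\zeta)Cm$. For small $\zeta$, this is less than $(1+r-\zeta)Cm$. We conclude as in Theorem 12. □

For comparison, we recall a standard matching-and-tree argument; see Guttmann-Beck et al. (2000).

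**Lemma 14.** *For CTSP with constant $t$, suppose that the two end vertices of each group on some optimal tour $B^*$ are given. A tour of weight at most $w_{in}(B^*)+3w_{out}(B^*)$ can then be found in polynomial time.*

*Proof.* In each group, compute a shortest Hamiltonian path between the given ends, and regard it as one edge. Add a minimum weight perfect matching on the $2m$ ends. Also add two copies of a minimum weight set of edges between ends that connects the groups.

The edges of $B^*$ between groups are feasible for both tasks, so the added weight is at most $3w_{out}(B^*)$. The resulting multigraph is Eulerian. Follow an Euler tour and take shortcuts between consecutive group paths. □

On our yes-instances, knowing the end vertices therefore gives a tour of weight at most $(1+3\zeta)Cm$. The hardness in Theorem 12 comes from choosing these vertices.

### The Number of Groups

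For constant $t$, the paths inside groups can be computed exactly. The dynamic program of Zhao et al. (2025) then finds an optimal tour in time $\mathcal O^*(2^m)$. We show that the exponent must remain nearly linear in $m$ even for the ratio $23/22$.

We use the randomized ETH in the following form: no bounded-error algorithm solves 3SAT with $s$ clauses in time $2^{o(s)}$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 15.** *Under the randomized ETH, for every fixed $\varepsilon_0\in(0,1)$, neither CTSP nor SGPP has a $23/22$-approximation algorithm with running time $2^{m^{1-\varepsilon_0}}\cdot poly(n)$, even for $t=16$.*

*Proof.* Lemma 3 and Theorem 11 map a formula with $s$ clauses to an instance with $m\le s^{1+o(1)}$ groups. As in Theorem 12, the algorithm would decide satisfiability with bounded error. The total time would be $2^{s^{1-\varepsilon_0+o(1)}}=2^{o(s)}$. □

## Conclusion

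Unless NP ⊆ BPP, the ratios 2.167 and 2.072 for CTSP and SGPP cannot be improved to $23/22$. The obstruction already appears with groups of 16 vertices, and it comes from deciding where to enter and leave each group.

A wide gap remains between this bound and the known algorithms. Our argument also does not give the bound under P ≠ NP alone, and it gives no new limit on the ratio $\beta$ attainable in FPT time with respect to $m$. Finally, all our instances are metric, so it remains open whether the weaker assumptions of SGPP make it strictly harder to approximate than CTSP.
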